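\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bF}{\mathbf F}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\DeclareMathOperator{\re}{Re}

\title{Well-Conditioned Multidomain Chebyshev Collocation Methods for
Orthotropic Elliptic Problems on Rectangular Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multidomain Chebyshev collocation imposes the differential equation inside each
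element and matches normal fluxes pointwise. It is the discretisation behind the
hierarchical Poincar\'e--Steklov solver. Its matrices are nonsymmetric and
ill-conditioned, and the symmetry used by the Birkhoff preconditioners of Li,
Gao, Jiao and Wang [arXiv:2609.39353] is not available. We prove that, for
second-order operators without mixed derivatives on conforming rectangular
meshes in any dimension, a diagonal row scaling and a $(2d+1)$-point
finite-difference preconditioner remove the ill-conditioning in the energy norm.
The key is an inequality in one dimension: when weighted by Fej\'er's second
quadrature rule, the Chebyshev collocation matrix with its two flux rows is
coercive in the \emph{unweighted} $H^1$-seminorm for every degree. The analogous
statement at Legendre--Gauss--Lobatto points is false. For coercive
diffusion--reaction problems with elementwise constant or separable diffusion
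coefficients, the preconditioned condition number is at most $240$, whatever the
degrees, number of elements, aspect ratios and coefficient contrast. We also treat
every uniquely solvable Dirichlet, Neumann or mixed problem with piecewise $C^1$
positive diagonal diffusion and piecewise continuous lower-order coefficients.
Once the ratio of element size to degree is small enough, the condition number is
uniformly bounded and GMRES converges at a uniform linear rate. The scheme then
converges under $h$-, $p$- and $hp$-refinement.
\end{abstract}

\section{Introduction}\label{sec:intro}

The most direct way to use spectral collocation on several elements is
patching. One collocates the equation at the interior Chebyshev points of each
element, and asks that the solution and its normal flux be continuous at the
interface points. Orszag \cite{Orszag} proposed this construction in 1980,
together with finite-difference preconditioning. The combination is used in
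large elliptic solvers \cite{Pfeiffer}. Patching also underlies the hierarchical
Poincar\'e--Steklov (HPS) method \cite{Martinsson}, its iterative versions
\cite{Lucero} and its extension to surfaces \cite{Fortunato}.

On a single element, much is known about conditioning. Birkhoff interpolation
gives well-conditioned schemes in one dimension \cite{WSZ}. Li, Gao, Jiao and
Wang \cite{LGJW} recently built multidimensional Birkhoff preconditioners for the
Dirichlet problem. In two dimensions they proved uniform eigenvalue bounds for
general coefficients, and a uniform condition number for separable diffusion
with a constant reaction term. Their starting point is that the quadrature
weights symmetrise the second-order differentiation matrix at
Legendre--Gauss--Lobatto (LGL) points. They note that this identity is special
to those points \cite[Remark 2.1]{LGJW}, and leave other boundary conditions and
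element methods for future work.

For Chebyshev points, the classical energy method \cite{CHQZ} and the
preconditioning theory of Kim and Parter \cite{KP1,KP2} use the weight
$(1-x^2)^{-1/2}$. This weight is singular at the ends of an element, so the
argument needs Dirichlet data there and does not pass through an interface.
There are spectral results in one dimension \cite{GL} and analyses of patching in
special configurations \cite{Funaro}. The recent paper \cite{VarHPS} contains
local HPS collocation estimates for a fixed degree and bounded aspect ratios. The
authors of \cite{Dirckx} point out that their energy bounds do not apply directly
to HPS collocation. We know of no published preconditioning bound for Chebyshev
patching that is uniform in both the degree and the mesh. This paper proves such
bounds for operators without mixed derivatives on conforming rectangular meshes.
The contributions are the following.

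\begin{itemize}
\item[(i)] Let $x_j=\cos(j\pi/N)$, and let $\omega_j$ be the weights of Fej\'er's
second rule. We show that every real polynomial $v$ of degree at most $N$
satisfies
\[
 \big[v'v\big]_{-1}^{1}-\sum_{j=1}^{N-1}\omega_j\,v''(x_j)v(x_j)
 \ \ge\ \frac1{12}\int_{-1}^1 v'(x)^2\,{\rm d}x ;
\]
see Theorem~\ref{thm:energy}. The boundary term is exactly the one cancelled by
pointwise flux matching. No other weights make the left side nonnegative, and at
LGL points of even degree $N\ge24$ no weights do.

\item[(ii)] For coercive diffusion--reaction problems with elementwise constant
or separable diffusion coefficients, we prove that the patching system is always
nonsingular. With a finite-difference preconditioner, its condition number in
the energy norm is at most $240$; see Theorem~\ref{thm:main}. Jumps,
anisotropy, degenerating separable coefficients, thin elements and re-entrant
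corners do not affect the bound. For separable problems on a box, the
preconditioner is inverted by one-dimensional orthogonal diagonalisations, as in
\cite{LGJW}.

\item[(iii)] We treat piecewise $C^1$ diffusion coefficients and piecewise
continuous, possibly complex, lower-order terms, assuming that the continuous
problem is uniquely solvable. When element size divided by degree is below a
threshold that depends on the problem, we obtain a uniform condition number, a
uniform GMRES rate and spectral error estimates; see
Theorems~\ref{thm:general} and~\ref{thm:error}.
\end{itemize}

Section~\ref{sec:tools} presents two one-dimensional tools.
Section~\ref{sec:multi} constructs the preconditioners and proves (ii).
Section~\ref{sec:general} deals with general coefficients, and
Section~\ref{sec:conclusion} concludes. The two longer proofs are in the
appendices.

We write $\PP_N$ for the complex polynomials of degree at most $N$. The
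Chebyshev polynomials of the two kinds are $T_k$ and $U_k$, and the Legendre
polynomials are $L_k$. The norm of $L^2(-1,1)$ is $\|\cdot\|$. Matrices are bold
and upright, $*$ is the conjugate transpose, and $\kappa_2$ is the Euclidean
condition number. For positive definite $\bM$ we put $\|v\|_{\bM}^2=v^*\bM v$.

\section{Two key tools in one dimension}\label{sec:tools}

The first tool replaces the symmetry of the Legendre differentiation matrix by an
inequality. The second compares polynomials with piecewise linear functions on
the Chebyshev grid. Throughout, $N\ge2$, $\theta_j=j\pi/N$ and $x_j=\cos\theta_j$
for $0\le j\le N$.

\subsection{An energy inequality via Fej\'er's second rule}

Fej\'er's second rule \cite{Fejer} is the interpolatory rule on the interior
points:
\begin{equation}\label{eq:fejer}
 Q(g)=\sum_{j=1}^{N-1}\omega_jg(x_j),\qquad
 \omega_j=\frac{4\sin\theta_j}{N}\sum_{r\ {\rm odd},\ r<N}\frac{\sin r\theta_j}{r}.
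\end{equation}
It integrates $\PP_{N-2}$ exactly over $(-1,1)$. The sum over all odd $r\ge1$
equals $\pi/4$. We estimate the tail by writing
$2\sin\theta\sin r\theta=\cos(r-1)\theta-\cos(r+1)\theta$ and summing by parts.
Since $\sin\theta_j\ge2/N$, this gives
\begin{equation}\label{eq:weights}
 \Big|\omega_j-\frac\pi N\sin\theta_j\Big|\le\frac4{N^2},\qquad
 \frac{\sin\theta_j}{N}\le\omega_j\le\frac{6\sin\theta_j}{N}.
\end{equation}
Define
\begin{equation}\label{eq:B}
 \B(v,\phi)=v'(1)\bar\phi(1)-v'(-1)\bar\phi(-1)-Q(v''\bar\phi).
\end{equation}
This form depends on $\phi$ only through its nodal values. Its matrix on $\PP_N$
consists of the interior rows of the collocation matrix of $-{\rm d}^2/{\rm d}x^2$,
multiplied by $\omega_j$, and the two rows that evaluate the outward derivative.

\begin{thm}\label{thm:energy}
For every $N\ge2$ and all $v,\phi\in\PP_N$,
\begin{equation}\label{eq:energy}
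 \re\B(v,v)\ge\tfrac1{12}\|v'\|^2,\qquad |\B(v,\phi)|\le4\|v'\|\,\|\phi'\|.
\end{equation}
\end{thm}

The product $v''\bar\phi$ has degree $2N-2$, about twice the degree of exactness
of $Q$, and the quadrature error can be comparable with the energy. The proof in
Appendix~\ref{app:A} computes this error exactly and bounds it term by term.

\begin{rmk}\label{rmk:legendre}
Suppose that a form \eqref{eq:B}, with any $N-1$ interior nodes and any real
weights, has nonnegative real part on $\PP_N$. Testing with $v+t$ for constants
$t$ gives $\B(v,1)=0$. So the rule is exact on $\PP_{N-2}$, and the weights are
forced.

At the LGL points $\xi_j$, with $N\ge4$ even, the forced weights are the LGL
weights times $1-L_N(\xi_j)\in[0,2]$. The error of this rule on a polynomial in
$\PP_N$ is $2/N$ times its coefficient of $L_N$. For $g=x^2$ and $v=L_N-L_{N-2}$
we therefore find
\[
 \B(g,g)=\tfrac83,\qquad \B(v,g)=2(N-1),\qquad \B(g,v)=\tfrac4N .
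\]
Also $v(\pm1)=0$, and $-v''v$ is a positive multiple of $(1-x^2)(L_{N-1}')^2$.
Hence $\B(v,v)\le2\|v'\|^2=4(2N-1)$. For even $N\ge24$ the form is thus
indefinite on the span of $g$ and $v$.
\end{rmk}

\subsection{Equivalence with finite differences}

Put $\Delta_j=x_j-x_{j+1}$ and
\[
 d_j=\frac{v(x_j)-v(x_{j+1})}{\Delta_j},\qquad
 |v|_{\rm fd}^2=\sum_{j=0}^{N-1}\Delta_j|d_j|^2 .
\]
Equivalences of the next kind are known for Legendre points \cite{Canuto,PR} and,
in the weighted norm, for Chebyshev points \cite{KP1}. We need Chebyshev points
with the unweighted norm.

\begin{thm}\label{thm:fd}
For every $N\ge2$ and $v\in\PP_N$, we have
$|v|_{\rm fd}^2\le\|v'\|^2\le5|v|_{\rm fd}^2$.
\end{thm}

\begin{proof}
The first inequality is the Cauchy--Schwarz inequality on each subinterval. For
the second, let $\vartheta_j=(j+\frac12)\pi/N$, so that
$\Delta_j=2\sin(\pi/2N)\sin\vartheta_j$. If $v'=\sum_{k=1}^Nb_kU_{k-1}$, then
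\[
 d_j=g(\cos\vartheta_j),\qquad g=\sum_{k=1}^N\frac{b_k}{\lambda_k}U_{k-1},\qquad
 \lambda_k=\frac{k\sin(\pi/2N)}{\sin(k\pi/2N)} .
\]
The derivative of $t/\sin t$ lies in $[0,1]$ on $(0,\pi/2]$. Therefore
$1=\lambda_1\le\dots\le\lambda_N\le\pi/2$ and $\lambda_{k+2}-\lambda_k\le\pi/N$.
The vectors $(\sin k\vartheta_j)_j$, $1\le k\le N$, are orthogonal with squared
length at least $N/2$. Thus
\begin{equation}\label{eq:end0}
 \int_{-1}^1|v'|^2(1-x^2)^{1/2}\,{\rm d}x=\frac\pi2\sum_k|b_k|^2
 \le\Big(\frac\pi2\Big)^2\frac\pi N\sum_j|d_j|^2\sin^2\vartheta_j .
\end{equation}

Next write $v'=s_0+2\sum_{n=1}^{N-1}s_nT_n$, and let $\tilde s_n$ be the
corresponding coefficients of $g$. Then $b_k=s_{k-1}-s_{k+1}$, and summation by
parts gives
\[
 s_n=\lambda_{n+1}\tilde s_n+
 \sum_{n<m<N,\ m-n\ {\rm even}}(\lambda_{m+1}-\lambda_{m-1})\tilde s_m .
\]
The matrix of the last sum is nonnegative, with row sums at most $\pi/2-1$ and
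column sums at most $\pi/2$. Its norm is therefore less than $1$. It does not act
on $\tilde s_0$, so this remains true when the index $0$ has half weight.
Parseval's identity and Gauss--Chebyshev quadrature of $|g|^2$ now give
\begin{equation}\label{eq:end1}
 \int_{-1}^1|v'|^2(1-x^2)^{-1/2}\,{\rm d}x
 \le\Big(\frac\pi2+1\Big)^2\frac\pi N\sum_j|d_j|^2 .
\end{equation}

We use the Stein--Weiss theorem \cite{SW}: if a linear map has norm at most $C_i$
from $L^2(u_i)$ to $L^2(w_i)$ for $i=0,1$, then it has norm at most
$\sqrt{C_0C_1}$ from $L^2(\sqrt{u_0u_1})$ to $L^2(\sqrt{w_0w_1})$. Applied to
$(d_j)\mapsto v'$ with \eqref{eq:end0} and \eqref{eq:end1}, it yields
\[
 \|v'\|^2\le\frac\pi2\Big(\frac\pi2+1\Big)\frac\pi N\sum_j|d_j|^2\sin\vartheta_j
 \le\frac\pi2\Big(\frac\pi2+1\Big)\frac{\pi}{2\sqrt2}\,|v|_{\rm fd}^2
 \le5|v|_{\rm fd}^2. \qedhere
\]
\end{proof}

\section{Preconditioners in multiple dimensions}\label{sec:multi}

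\subsection{General setup}\label{sec:setup}

Let $d\ge2$. On each coordinate axis choose finitely many consecutive intervals.
Give each interval $J$ a degree $N_J\ge2$ and the affine image of the
corresponding points $x_j$. A \emph{mesh} $\mathcal T$ is any family of boxes
$K=J_1\times\dots\times J_d$ that is connected through common faces. Let $\Omega$
be the interior of their union, and let $\Gamma_D$ be a union of boundary faces.
We consider
\begin{equation}\label{eq:pde}
 \mathcal Lu:=-\sum_{i=1}^d\mu_i(x_i)\,\partial_i(a_i\partial_iu)
 +\sum_{i=1}^db_i\partial_iu+cu=f\quad\text{in each }K,
\end{equation}
where $a_i,\mu_i>0$ and $x_i$ now denotes the $i$th coordinate. The coefficients
may jump between elements. Across an interior face normal to the $i$th axis, $u$
and $a_i\partial_iu$ are continuous. We impose $u=0$ on $\Gamma_D$ and zero flux
on the rest of the boundary. Nonzero boundary data would change only the
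right-hand side of the linear system.

A tensor grid point of $K$ is an \emph{interior node} if none of its coordinates
is an endpoint, and a \emph{face node} if exactly one is. A \emph{grid function}
is a vector of values at the interior and face nodes that vanishes on $\Gamma_D$.
Adjacent elements share their face nodes. A \emph{segment} $\ell$ in direction
$i$ is the intersection of $K$ with a line parallel to the $i$th axis through an
interior node. It has a length $h_\ell$ and a degree $N_\ell$, and it carries
$N_\ell-1$ interior nodes and two face nodes. Let $v_\ell\in\PP_{N_\ell}$
interpolate a grid function $v$ on $\ell$. Derivatives in direction $i$ at the
nodes of $\ell$ are those of $v_\ell$. They agree with the derivatives of the
tensor-product interpolant on $K$, whatever values are assigned to the remaining
grid points.

The patching scheme seeks a grid function $u_h$ such that
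\begin{subequations}\label{eq:scheme}
\begin{align}
 \sum_i\big(-\mu_ia_i\partial_i^2u_h+r_i\partial_iu_h\big)+cu_h&=f
 &&\text{at interior nodes},\label{eq:schemea}\\
 \sum_{K\ni x}\big(a_i\,\partial_{n_K}u_h\big)\big|_K(x)&=0
 &&\text{at face nodes }x\notin\Gamma_D.\label{eq:schemeb}
\end{align}
\end{subequations}
Here $r_i=b_i-\mu_i\partial_ia_i$, and $n_K$ is the outward normal of $K$, parallel
to the $i$th axis. The system is square.

We now scale its rows. To the $j$th interior point $x_i$ of an interval $J$ on
the $i$th axis, attach the weight
\[
 w_i(x_i)=\frac{|J|\,\omega_j}{2\mu_i(x_i)} .
\]
The division by $\mu_i$ follows \cite{LGJW}. Put $m(x)=\prod_kw_k(x_k)$ at an
interior node, and $m_\ell=\prod_{k\ne i}w_k(x_k)$ for a segment in direction
$i$. Two segments with a common endpoint have the same $m_\ell$. Multiply
\eqref{eq:schemea} by $m(x)$ and \eqref{eq:schemeb} by this common $m_\ell$, and
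call the resulting matrix $\bA$. Let $(v,\phi)_h=\sum m(x)v(x)\bar\phi(x)$, the
sum being over interior nodes. Collecting terms by segments, we obtain
\begin{equation}\label{eq:form}
 \phi^*\bA v=\sum_\ell\frac{2m_\ell}{h_\ell}\,
 \B\big(\hat v_\ell,\hat a_i\hat\phi_\ell\big)
 +\Big(\sum_ir_i\partial_iv+cv,\ \phi\Big)_h .
\end{equation}
In the first sum, $i$ is the direction of $\ell$, and a hat denotes the pullback
from $\ell$ to $[-1,1]$.

Given positive numbers $a_\ell$ and a function $c_0\ge0$, define $\bS$ by
\begin{equation}\label{eq:S}
 \phi^*\bS v=\sum_\ell m_\ell a_\ell\int_\ell v_\ell'\,\bar\phi_\ell'+(c_0v,\phi)_h .
\end{equation}
Define $\bF$ in the same way, with the piecewise linear interpolants on each
segment in place of $v_\ell$ and $\phi_\ell$. Thus $\bF$ is a real symmetric
finite-difference matrix with at most $2d+1$ entries per row, in which the
Fej\'er weights serve as cell widths.

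For $\bM=\bS$ or $\bF$, we solve the right-preconditioned system with matrix
$\bA\bM^{-1}$ by GMRES in the norm $\|\cdot\|_{\bM^{-1}}$. We write $\varrho_k$ for
the relative residual in that norm after $k$ steps. This iteration is
equivalent to Euclidean GMRES for
\[
 \bT=\bM^{-1/2}\bA\bM^{-1/2},
\]
and we call $\kappa_2(\bT)$ the condition number in the energy norm.

\subsection{Problems with elementwise constant or separable coefficients}

Assume that
\begin{equation}\label{eq:H}
\begin{gathered}
 b_i=0,\qquad c\ge0,\qquad a_i\text{ is independent of }x_i\text{ within each element},\\
 \Gamma_D\ne\emptyset\quad\text{or}\quad c>0\text{ at some interior node}.
\end{gathered}
\end{equation}
This includes elementwise constant $a_i$ with arbitrary jumps. With $a_i=1$ it
includes the separable operators $-\sum_i\mu_i(x_i)\partial_i^2+c$ of
\cite{LGJW}. The $\mu_i$ need only be positive at the interior nodes.

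\begin{thm}\label{thm:main}
Assume \eqref{eq:H}. In \eqref{eq:S}, let $a_\ell$ be the value of $a_i$ on $\ell$
and let $c_0=c$. Take $(\bM,\beta)=(\bS,4)$ or $(\bF,20)$. Then, for every mesh
and all degrees, $\bM$ is positive definite and
\begin{equation}\label{eq:fov}
 \re v^*\bA v\ge\tfrac1{12}\|v\|_{\bM}^2,\qquad
 |\phi^*\bA v|\le\beta\|v\|_{\bM}\|\phi\|_{\bM}.
\end{equation}
Consequently \eqref{eq:scheme} is uniquely solvable, every eigenvalue $\lambda$ of
$\bA\bM^{-1}$ satisfies $\re\lambda\ge1/12$ and $|\lambda|\le\beta$, and
\[
 \kappa_2(\bT)\le12\beta\le240,\qquad
 \varrho_k\le\big(1-(12\beta)^{-2}\big)^{k/2}.
\]
\end{thm}

\begin{proof}
If $v^*\bF v=0$, then $v$ is constant on each segment, and hence constant on the
connected mesh. By the last condition in \eqref{eq:H} it is zero.
Theorem~\ref{thm:fd}, applied on each segment, gives $\bF\le\bS\le5\bF$.

Under \eqref{eq:H} we have $r_i=0$. The contribution of $\ell$ to \eqref{eq:form}
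is $\B(\hat v_\ell,\hat\phi_\ell)$ times the positive number
$2m_\ell a_\ell/h_\ell$. Its contribution to \eqref{eq:S} is
$\int_{-1}^1\hat v_\ell'\,\overline{\hat\phi_\ell'}$ times the same number. So
Theorem~\ref{thm:energy} and the Cauchy--Schwarz inequality give \eqref{eq:fov}
for $\bS$, and then for $\bF$.

It follows that the Hermitian part of $\bT$ is at least $\bI/12$ and that
$\|\bT\|_2\le\beta$. This gives the bounds on the eigenvalues and on
$\kappa_2(\bT)$. As in \cite{EES}, the choice $\tau=1/(12\beta^2)$ gives
$\|\bI-\tau\bT\|_2^2\le1-(12\beta)^{-2}$, which bounds $\varrho_k$.
\end{proof}

\begin{rmk}
By \eqref{eq:fov}, every principal submatrix of $\bA$ is nonsingular. Block
elimination is therefore possible in any order. In particular, under
\eqref{eq:H}, no leaf solve or merge in an HPS factorisation of \eqref{eq:scheme}
can break down in exact arithmetic.
\end{rmk}

\begin{rmk}
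We do not claim a uniform bound for the Euclidean condition number of
$\bA\bM^{-1}$. For GMRES in the Euclidean norm, the residual bound acquires the
factor $\kappa_2(\bM)^{1/2}$. This adds $O(\log\kappa_2(\bM))$ steps to the bound
on the iteration count.
\end{rmk}

\subsection{Explicit inversion by diagonalisation}

For separable problems, fast diagonalisation \cite{LRT}, in the symmetrised form
of \cite{LGJW}, applies to the whole mesh at once.

\begin{prop}\label{prop:diag}
Let $\Omega$ be a box, each side of which is entirely Dirichlet or entirely
Neumann. Suppose that $c_0\ge0$ is constant, and that $a_\ell$ depends only on the
direction $i$ of $\ell$ and on the interval it spans. Let $\bM\in\{\bS,\bF\}$ be
positive definite. Let $\bM_i$ be the Schur complement, onto the interior nodes,
of the corresponding one-dimensional stiffness matrix on the $i$th axis. With
$\bW_i=\operatorname{diag}(w_i)$, take orthogonal diagonalisations
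\[
 \bW_i^{-1/2}\bM_i\bW_i^{-1/2}=\mathbf Q_i\operatorname{diag}(\lambda_{i,j})\mathbf Q_i^*,
 \qquad \mathbf V_i=\bW_i^{-1/2}\mathbf Q_i .
\]
Then the Schur complement of $\bM$ onto the interior nodes has the inverse
\[
 (\mathbf V_1\otimes\dots\otimes\mathbf V_d)\,
 \operatorname{diag}\Big(\frac1{c_0+\lambda_{1,j_1}+\dots+\lambda_{d,j_d}}\Big)\,
 (\mathbf V_1\otimes\dots\otimes\mathbf V_d)^* .
\]
With at most $n$ nodes per axis, $\bM^{-1}$ can be set up and applied in
$O(n^{d+1})$ operations.
\end{prop}

\begin{proof}
A face node is coupled only to nodes on the grid line normal to its face. So the
face unknowns are eliminated line by line, through positive definite tridiagonal
systems. What remains is
\[
 \sum_i\bW_1\otimes\dots\otimes\bM_i\otimes\dots\otimes\bW_d
 +c_0\,\bW_1\otimes\dots\otimes\bW_d .
\]
The formula follows from $\mathbf V_i^*\bW_i\mathbf V_i=\bI$ and
$\mathbf V_i^*\bM_i\mathbf V_i=\operatorname{diag}(\lambda_{i,j})$. The
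eigendecompositions cost $O(n^3)$, and the products along grid lines cost
$O(n^{d+1})$.
\end{proof}

\section{Elliptic problems with general variable coefficients}\label{sec:general}

We now let each $a_i$ vary in all directions and admit convection and indefinite
reaction terms. Fix a coarse mesh $\mathcal T_0$ and a union $\Gamma_D$ of its
boundary faces, possibly empty. Take $\mu_i=1$. Let $V$ consist of the functions
that are $H^1$ on each box of $\mathcal T_0$, have equal traces on common faces,
and vanish on $\Gamma_D$. Give $V$ the piecewise $H^1$-norm and put
\[
 \mathfrak a(u,\phi)=\int_\Omega\Big(\sum_ia_i\,\partial_iu\,\partial_i\bar\phi
 +\sum_ib_i\,\partial_iu\,\bar\phi+cu\bar\phi\Big).
\]
We make two assumptions.
\begin{itemize}
\item[(A1)] On each closed box of $\mathcal T_0$, the $a_i$ are positive and $C^1$,
and $b_i,c,f$ are continuous and possibly complex.
\item[(A2)] If $u\in V$ and $\mathfrak a(u,\phi)=0$ for all $\phi\in V$, then $u=0$.
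\end{itemize}
By the Fredholm alternative, \eqref{eq:pde} has a unique weak solution $u\in V$,
and the homogeneous adjoint problem has only the zero solution.

Consider any mesh of $\Omega$ that refines $\mathcal T_0$, with any degrees, and
set
\[
 \delta=\max_\ell\frac{h_\ell}{N_\ell},\qquad \|v\|_0^2=(v,v)_h,\qquad
 \|v\|_1^2=\sum_\ell m_\ell\int_\ell|v_\ell'|^2+\|v\|_0^2 .
\]
Form $\bM=\bS$ or $\bF$ with $c_0=1$ and any numbers $a_\ell$ between the smallest
and largest values of the coefficients $a_i$. One may take midpoint values, or a
separable approximation to which Proposition~\ref{prop:diag} applies.

\begin{thm}\label{thm:general}
Assume {\rm(A1)} and {\rm(A2)}. There are $\delta_0>0$, $C<\infty$ and $q<1$,
depending only on $\mathcal T_0$, $\Gamma_D$ and the coefficients, with the
following property. For every refinement and all degrees with
$\delta\le\delta_0$, the system \eqref{eq:scheme} is uniquely solvable, and
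\[
 \|\bT\|_2+\|\bT^{-1}\|_2\le C,\qquad \varrho_k\le Cq^k\quad(k\ge0).
\]
\end{thm}

To state the convergence result, divide each interval $J$ into consecutive cells
of lengths $|J|\omega_j/2$, ordered like its interior nodes. Let $Pv$ be the
function that takes the value $v(x)$ on the product cell of the interior node
$x$. Then $\|Pv\|_{L^2(\Omega)}=\|v\|_0$.

\begin{thm}\label{thm:error}
Assume {\rm(A1)}, {\rm(A2)} and $\delta\le\delta_0$.
\begin{itemize}
\item[\rm(i)] If $u$ is $C^2$ on each closed element, then its nodal values satisfy
\[
 \|u-u_h\|_1\le C\,E_h(u),\qquad
 E_h(u):=\max_\ell\ \inf_{p\in\PP_{N_\ell-2}}\|\partial_i^2u-p\|_{L^\infty(\ell)},
\]
where $i$ is the direction of $\ell$, and $C$ has the same dependence as in
Theorem~\ref{thm:general}.
\item[\rm(ii)] Without any further regularity of $u$, we have $Pu_h\to u$ in
$L^2(\Omega)$ as $\delta\to0$.
\end{itemize}
\end{thm}

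Both theorems are proved in Appendix~\ref{app:B}. By Jackson's theorem, the bound
in (i) is $O(\delta^s)$ if $u$ is $C^{s+2}$ on each closed coarse box and
$1\le s\le\min_\ell N_\ell-1$. On a fixed mesh it decays exponentially in the
smallest degree if $u$ is analytic on each closed element.

\section{Conclusion}\label{sec:conclusion}

With Fej\'er's weights, Chebyshev collocation satisfies an unweighted energy
inequality that can be summed across element interfaces. For operators without
mixed derivatives on conforming rectangular meshes, this gives preconditioners
that are uniform in the mesh and the degree, with no change to the discrete
solution. The constants are absolute under \eqref{eq:H}. In
Section~\ref{sec:general} they depend on the operator, and a resolution threshold
is assumed. We have not tried to optimise them.

The proofs do not cover the following cases.
\begin{itemize}
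\item[(i)] Mixed derivatives, and hence general curved or Duffy-mapped elements.
The form \eqref{eq:form} then no longer splits into segments.
\item[(ii)] Nonconforming meshes, and the HPS variants that re-interpolate face
data to a second grid, as in \cite{Fortunato}.
\end{itemize}

\appendix
\section{Proof of Theorem \ref{thm:energy}}\label{app:A}

Let $\E(g)=\int_{-1}^1g-Q(g)$. Integration by parts gives
$\B(v,\phi)=\int_{-1}^1v'\bar\phi'+\E(v''\bar\phi)$. It is therefore enough to
prove
\begin{equation}\label{eq:goal}
 \re\E(v''\bar v)\ge-\tfrac{11}{12}\|v'\|^2,\qquad
 |\E(v''\bar\phi)|\le3\|v'\|\,\|\phi'\|.
\end{equation}
Write
\[
 v'=s_0+2\sum_{n=1}^{N-1}s_nT_n,\qquad \phi'=t_0+2\sum_{n=1}^{N-1}t_nT_n,
\]
with $s_n=t_n=0$ for $n\ge N$. The notation $m\succ k$ means that $k<m\le N-1$
and $m-k$ is even. We first bound the energy from below in these coefficients,
then split the quadrature error into three parts, and finally compare the two.

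\subsection{A lower bound for the energy}

Define
\begin{gather*}
 D_k(s)=\sum_{m\succ k}\frac{|s_k-s_m|^2}{(m-k)^2-1},\qquad
 D(s)=\sum_{k=0}^{N-1}D_k(s),\\
 V_0(s)=\frac1N\Big(\frac{|s_0|^2}2+\sum_{n=1}^{N-1}|s_n|^2\Big),\qquad
 V_1(s)=\sum_{n=1}^{N-1}\frac{n^2}{N^2}\,\frac{|s_n|^2}{2(N-n)} .
\end{gather*}

\begin{lem}\label{lem:lower}
For every $N\ge2$,
\[
 \|v'\|^2\ge4\big(D(s)+V_0(s)+V_1(s)\big),\qquad
 V_0(s)+V_1(s)\ge\sum_{n=1}^{N-1}\frac{|s_n|^2}{2(N-n)} .
\]
\end{lem}

\begin{proof}
Set $s_{-n}=s_n$, so that $v'(\cos\theta)=\sum_{n\in\mathbb Z}s_ne^{{\rm i}n\theta}$.
The integral $\int_0^\pi\cos k\theta\sin\theta\,{\rm d}\theta$ is $2/(1-k^2)$ for
even $k$ and $0$ for odd $k$. These numbers sum to zero over $k\in\mathbb Z$.
Hence
\[
 \|v'\|^2=\sum_{n\ne m,\ n-m\ {\rm even}}\frac{|s_n-s_m|^2}{(n-m)^2-1},
\]
where the sum is over ordered pairs of integers. Pairs with both indices in
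$[0,N-1]$, or both in $[1-N,0]$, contribute $4D(s)$. By telescoping, pairs with
exactly one index in $(-N,N)$ contribute at least
\[
 \sum_{|n|<N}\Big(\frac1{N-n}+\frac1{N+n}\Big)|s_n|^2
 =4\Big(\frac{|s_0|^2}{2N}+\sum_{n=1}^{N-1}\frac{N|s_n|^2}{N^2-n^2}\Big).
\]
Both claims now follow from
\[
 \frac N{N^2-n^2}\ge\frac1N+\frac{n^2}{2N^2(N-n)}\ge\frac1{2(N-n)}. \qedhere
\]
\end{proof}

\subsection{An exact formula for the quadrature error}

In this subsection $N\ge4$. Let $\sigma=0$ if $N$ is even, and let $\sigma$ range
over $\{-1,1\}$ if $N$ is odd. The average over $\sigma$ is denoted by
$\langle\cdot\rangle$. For $1\le n\le N-1$ put
\[
 k=k(n,\sigma)=N-n+\sigma .
\]
Then $k\ge0$ and $k-n$ is even. Sums over $n$ omit the single case
$(n,\sigma)=(1,1)$, so that $k\le N-1$ in every term.

\begin{lem}\label{lem:split}
We have $\E(v''\bar\phi)=4(X_1+X_2+X_3)$, where
\[
 X_1=\Big\langle\sum_ns_n\sum_{m\succ k}\nu_{nm}(\bar t_k-\bar t_m)\Big\rangle,\quad
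 X_2=\Big\langle\sum_n\rho_{n\sigma}s_n\bar t_k\Big\rangle,\quad
 X_3=\Big\langle\sum_n\sum_{m\succ k}\eta_{nm}s_n\bar t_m\Big\rangle .
\]
The coefficients do not depend on $v$ or $\phi$, and they satisfy
\begin{gather}
 0\le\nu_{nm}\le\frac{2N}{(2N-n)(m^2-1)},\qquad
 0\le\eta_{nm}\le\frac1{(2N-n-m)^2-1},\label{eq:nueta}\\
 0\le\rho_{n\sigma}\le nR_\sigma,\qquad
 R_\sigma=\frac{3N-1}{2N(N-1)(2N-1)}+\frac1{2(N+1)(N-1-\sigma)} .\label{eq:rho}
\end{gather}
\end{lem}

\begin{proof}
At the interior nodes, $U_{N-1}=0$ and $U_{r-1}=-U_{2N-r-1}$. Also
$\int_{-1}^1U_{r-1}=2/r$ for odd $r$. For $1\le r\le2N-1$, it follows that
$\E(U_{r-1})$ vanishes if $r$ is even, while for odd $r$,
\[
 \E(U_{r-1})=\chi(r)\frac{4N}{r(2N-r)},\qquad
 \chi(r)=\begin{cases}0,&r<N,\\ 1/2,&r=N,\\ 1,&r>N.\end{cases}
\]
Now $v''=2\sum_nns_nU_{n-1}$, and the coefficient of $T_l$ in $\phi$ is
$(t_{l-1}-t_{l+1})/l$ for $1\le l\le N$. The constant term of $\phi$ contributes
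no error. For $l\ge1$, the product $2U_{n-1}T_l$ differs from $U_{n+l-1}$ by an
element of $\PP_{N-2}$. Therefore
\begin{equation}\label{eq:exact}
 \E(v''\bar\phi)=4\Big\langle\sum_ns_n\sum_{l=k+1,k+3,\dots,l_n}
 f_n(l)(\bar t_{l-1}-\bar t_{l+1})\Big\rangle,\qquad
 f_n(l)=\frac{Nn}{l(n+l)(2N-n-l)} .
\end{equation}
Here $l_n\in\{N-1,N\}$ is chosen so that $n+l_n$ is odd. The average over
$\sigma$ reproduces the factor $\chi(n+l)$.

By partial fractions, $f_n=G_n+H_n$ with
\[
 G_n(l)=\frac N{(2N-n)l}-\frac1{2(n+l)}=\frac{n(2N+l)}{2l(2N-n)(n+l)},\qquad
 H_n(l)=\frac n{2(2N-n)(2N-n-l)} .
\]
The function $G_n$ is positive and decreasing. Since $t_{l_n+1}=0$, summation by
parts turns the inner sum in \eqref{eq:exact} into
\[
 f_n(k+1)\bar t_k+\sum_{m\succ k}\big(f_n(m+1)-f_n(m-1)\big)\bar t_m .
\]
This has the stated form with
\begin{align*}
 \nu_{nm}&=G_n(m-1)-G_n(m+1)=\frac{2N}{(2N-n)(m^2-1)}-\frac1{(n+m)^2-1},\\
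 \eta_{nm}&=H_n(m+1)-H_n(m-1)=\frac n{2N-n}\cdot\frac1{(2N-n-m)^2-1},\\
 \rho_{n\sigma}&=G_n(l_n)+H_n(k+1),
\end{align*}
because $\sum_{m\succ k}\nu_{nm}=G_n(k+1)-G_n(l_n)$. The bounds \eqref{eq:nueta}
are now clear. For \eqref{eq:rho}, use $G_n(l_n)\le G_n(N-1)$ together with
\[
 (2N-n)(n+N-1)\ge N(2N-1),\qquad 2N-n\ge N+1,\qquad 2N-n-k-1=N-1-\sigma. \qedhere
\]
\end{proof}

\subsection{Detailed proof}

In the first four steps $N\ge4$, and we write $p=N-n$.

\medskip\noindent\emph{Step 1: the term $X_1$.} We claim that
\begin{equation}\label{eq:X1}
 |X_1|^2\le\tfrac32\,V_1(s)D(t).
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:nueta},
\[
 \Big|\sum_{m\succ k}\nu_{nm}(t_k-t_m)\Big|^2\le\frac{4N^2}{(N+p)^2}\,\Sigma_kD_k(t),
 \qquad \Sigma_k=\sum_{m\succ k}\frac{(m-k)^2-1}{(m^2-1)^2} .
\]
For $k\ge1$ put $y_\pm=1-k/(m\pm1)$. The $m$th term of $\Sigma_k$ equals
$y_+y_-(y_+-y_-)/(2k)$, which is at most $(y_+^3-y_-^3)/(6k)$. Telescoping gives
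\[
 \Sigma_k\le\frac{(1-k/N)^3}{6k}\quad(k\ge1),\qquad \Sigma_0\le\frac{N-1}{2N}.
\]
Set $\gamma_0=1/2$ and $\gamma_k=1/(6k)$ for $k\ge1$. We check that
\begin{equation}\label{eq:gamma}
 \frac{N^2}{(N+p)^2}\,\Sigma_k\le\frac{n^2}{N^2}\,\gamma_k .
\end{equation}
If $\sigma\ge0$, this follows from $1-k/N\le n/N$. If $k=0$, then $p=1$, and it
follows from $N^3\le(N-1)(N+1)^2$. If $\sigma=-1$ and $k\ge1$, then $p\ge2$, and
$n\ge2$ unless the sum $\Sigma_k$ is empty. In that case $np\ge n+p=N$, so
$(n+1)/(N+p)\le n/N$, which again gives \eqref{eq:gamma}.

We conclude that
\[
 |X_1|\le\Big\langle\sum_n\frac{2n}N|s_n|\sqrt{\gamma_kD_k(t)}\Big\rangle .
\]
If $N$ is even, then $k=p$, and the Cauchy--Schwarz inequality gives
\eqref{eq:X1} with the constant $4/3$. If $N$ is odd, a given $k$ arises from at
most $e_k$ pairs $(n,\sigma)$, where $e_0=e_1=1$ and $e_k=2$ for $k\ge2$. Hence
\[
 |X_1|^2\le D(t)\sum_{n=1}^{N-1}\frac{n^2}{N^2}|s_n|^2
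 \big(e_{p-1}\gamma_{p-1}+e_{p+1}\gamma_{p+1}\big).
\]
The last factor is $2/3$ for $p=1$, $5/18$ for $p=2$, and $2p/(3(p^2-1))$ for
$p\ge3$. It never exceeds $3/(4p)$, and \eqref{eq:X1} follows.

\medskip\noindent\emph{Step 2: the term $X_2$.} Take $t=s$. Since $n+k=N+\sigma$,
\[
 \sum_nn|s_n||s_k|\le\sum_n\frac n2\big(|s_n|^2+|s_k|^2\big)
 \le\frac{N+\sigma}2\sum_j|s_j|^2 ,
\]
where the index $j=0$ is needed only when $\sigma=-1$. That case has weight $1/2$
in the average, and $(N+\sigma)R_\sigma$ increases with $\sigma$. Thus
$|X_2|\le\Theta V_0(s)$, where
\[
 \Theta=\frac N2\big\langle(N+\sigma)R_\sigma\big\rangle
 =\frac N4\Big(\frac{3N-1}{(N-1)(2N-1)}
 +\Big\langle\frac{N+\sigma}{(N+1)(N-1-\sigma)}\Big\rangle\Big).
\]
The last average is $N/(N^2-1)$ for even $N$. For odd $N\ge5$ it is at most
$\frac12\big(\frac1{N-2}+\frac1{N+1}\big)$. In both cases it is at most $1/(N-1)$.
So, for $N\ge4$,
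\[
 \Theta\le\frac N{4(N-1)}\cdot\frac{5N-2}{2N-1}\le\frac67 .
\]
The norm of a sesquilinear form is at most twice its numerical radius. Hence
\begin{equation}\label{eq:X2}
 |X_2|\le\tfrac67V_0(s)\ \text{ if }t=s,\qquad
 |X_2|\le\tfrac{12}7\sqrt{V_0(s)V_0(t)}\ \text{ in general}.
\end{equation}

\medskip\noindent\emph{Step 3: the term $X_3$.} We have
$\re(s_n\bar s_m)\ge-\frac14|s_n-s_m|^2$ and $2N-n-m\ge|n-m|+2$. For each
$\sigma$, an unordered pair $\{n,m\}$ occurs at most twice. By \eqref{eq:nueta},
\begin{equation}\label{eq:X3a}
 \re X_3\ge-\tfrac12D(s)\quad\text{if }t=s .
\end{equation}
Only indices $n,m\ge1$ of equal parity occur in $X_3$. By telescoping,
\[
 \sum_m\eta_{nm}\le\sum_{j\ge0}\frac1{(p+1+2j)^2-1}=\frac1{2(N-n)},
\]
and likewise $\sum_n\eta_{nm}\le1/(2(N-m))$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:lower} give
\begin{equation}\label{eq:X3b}
 |X_3|^2\le\big(V_0(s)+V_1(s)\big)\big(V_0(t)+V_1(t)\big).
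\end{equation}

\medskip\noindent\emph{Step 4: conclusion for $N\ge4$.} For $t=s$, \eqref{eq:X1}
implies $|X_1|\le\frac5{12}D+\frac9{10}V_1$. With \eqref{eq:X2}, \eqref{eq:X3a} and
Lemma~\ref{lem:lower}, we obtain
\[
 \re\E(v''\bar v)\ge-4\Big(\frac{11}{12}D+\frac9{10}V_1+\frac67V_0\Big)
 \ge-\frac{11}{12}\|v'\|^2 .
\]
For general $t$, \eqref{eq:X1} and \eqref{eq:X2} give
\[
 |X_1|+|X_2|\le\tfrac{12}7\big(V_1(s)+V_0(s)\big)^{1/2}\big(D(t)+V_0(t)\big)^{1/2}.
\]
With \eqref{eq:X3b}, this yields $|\E(v''\bar\phi)|\le\frac{19}7\|v'\|\,\|\phi'\|$.

\medskip\noindent\emph{Step 5: the degrees $N=2,3$.} Even and odd polynomials do
not interact in either form. On even polynomials, $\E(v''\bar\phi)$ equals
$\frac12\int v'\bar\phi'$ for $N=2$ and $\frac18\int v'\bar\phi'$ for $N=3$. On odd
polynomials it vanishes for $N=2$. For $N=3$ we have $\E(x^2)=1/6$ and
$\E(x^4)=11/40$. If $v$ and $\phi$ are odd, with $v'=\alpha_0+\alpha_2L_2$ and
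$\phi'=\beta_0+\beta_2L_2$, then
\[
 |\E(v''\bar\phi)|=\big|\alpha_2\big(\tfrac12\bar\beta_0+\tfrac{13}{80}\bar\beta_2\big)\big|
 \le\big(\tfrac5{16}+\tfrac{169}{1024}\big)^{1/2}\|v'\|\,\|\phi'\| .
\]
So $|\E(v''\bar\phi)|\le0.7\|v'\|\,\|\phi'\|$ for $N=2,3$. This proves
\eqref{eq:goal} for every $N\ge2$.\qed

\section{Proofs of Theorems \ref{thm:general} and \ref{thm:error}}\label{app:B}

We prove a G\aa rding inequality and combine it with uniqueness, in the spirit of
Schatz \cite{Schatz}. The compactness argument is of the type used for finite
volumes \cite{EGH}. Constants $C$ never depend on the refinement or the degrees.

\subsection{Auxiliary estimates in one dimension}

Let $I$ be interpolation at $x_0,\dots,x_N$. Put $\|v\|_Q^2=Q(|v|^2)$ and
$|v|_\infty=\max_{0\le j\le N}|v(x_j)|$.

Divide $[-1,1]$ into cells of lengths $\omega_j$, and let $Pv=v(x_j)$ on the $j$th
cell. By \eqref{eq:weights}, this cell lies within $C/N$ of $x_j$. Let $Rv$ be the
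continuous piecewise linear function with value $v(x_j)$ at the midpoint of the
$j$th cell and value $v(\pm1)$ at $\pm1$. With $\omega_0=\omega_N=0$, consecutive
knots are at distance
\[
 \frac{\omega_j+\omega_{j+1}}2\ge\frac{\sin\vartheta_j\cos(\pi/2N)}N\ge\frac{\Delta_j}5 .
\]
Since $Rv-Pv$ vanishes at the midpoint of each cell, we obtain, for $v\in\PP_N$,
\begin{equation}\label{eq:R}
 \|Pv\|=\|v\|_Q,\qquad \|(Rv)'\|\le\sqrt5\|v'\|,\qquad \|Rv-Pv\|\le CN^{-1}\|v'\| .
\end{equation}

\begin{lem}\label{lem:1d}
For $v,\phi\in\PP_N$ and $g\in C^1[-1,1]$, with an absolute constant $C$,
\begin{align}
 \|v'\|_Q&\le C\|v'\|,\label{eq:mz}\\
 |v|_\infty^2&\le C\big(\|v\|_Q^2+\|v\|_Q\|v'\|+N^{-1}\|v'\|^2\big),\label{eq:sup}\\
 \|(I(gv))'\|&\le\sqrt5\big(\|g\|_{L^\infty}\|v'\|+\sqrt2\|g'\|_{L^\infty}|v|_\infty\big),\label{eq:mult}\\
 |\B(I(xv),\phi)-\B(v,I(x\phi))|&\le
 C\big(\|v'\||\phi|_\infty+|v|_\infty\|\phi'\|+N^{-1/2}\|v'\|\|\phi'\|\big).\label{eq:comm}
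\end{align}
\end{lem}

\begin{proof}
The function $G(\theta)=|v'(\cos\theta)|^2\sin\theta$ is an odd trigonometric
polynomial of degree less than $2N$. Bernstein's inequality in $L^1$
\cite[Chapter X]{Zygmund} gives $\int_0^\pi|G'|\le2N\int_0^\pi|G|$. Therefore
\[
 \frac\pi N\sum_jG(\theta_j)\le\int_0^\pi\Big(|G|+\frac\pi N|G'|\Big)\le(1+2\pi)\|v'\|^2,
\]
and \eqref{eq:mz} follows from \eqref{eq:weights}. For \eqref{eq:sup}, combine
\eqref{eq:R} with
$|v|_\infty^2=\|Rv\|_{L^\infty}^2\le\frac12\|Rv\|^2+2\|Rv\|\,\|(Rv)'\|$. For
\eqref{eq:mult}, apply the product rule to the differences in $|gv|_{\rm fd}$ and
use Theorem~\ref{thm:fd}.

To prove \eqref{eq:comm}, let $\psi=N^{-2}(1-x^2)T_N'$, which vanishes at all the
nodes. Comparing leading coefficients gives $I(xv)=xv+s_{N-1}\psi$, in the
notation of Appendix~\ref{app:A}. Lemma~\ref{lem:lower} gives
$|s_{N-1}|\le\|v'\|$. The difference in \eqref{eq:comm} equals
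\[
 \big[v\bar\phi\big]_{-1}^1-2Q(v'\bar\phi)+s_{N-1}\B(\psi,\phi).
\]
The first two terms obey the required bound, the second by \eqref{eq:mz}. The
Chebyshev differential equation gives $|\psi'(\pm1)|=2$ and
$\psi''(x_j)=(-1)^jx_j/\sin^2\theta_j$ for $0<j<N$. Using \eqref{eq:weights} and
$\sum_j(N\sin\theta_j)^{-2}\le C$, we find
\[
 |\B(\psi,\phi)|\le C|\phi|_\infty+\Big|\sum_{j=1}^{N-1}(-1)^jz_j\phi(x_j)\Big|,
 \qquad z_j=\frac\pi N\cot\theta_j .
\]
The sequence $z_j$ is monotone, with $\sum z_j^2\le C$, and $\Delta_j\le\pi/N$.
Summation by parts bounds the alternating sum by
\[
 C|\phi|_\infty+\sum_j|z_j|\,|\phi(x_{j+1})-\phi(x_j)|
 \le C|\phi|_\infty+CN^{-1/2}|\phi|_{\rm fd}.
\]
This proves \eqref{eq:comm}.
\end{proof}

\subsection{A G\aa rding inequality}

\begin{lem}\label{lem:garding}
Under {\rm(A1)} there are $c_1,\delta_1>0$ such that, for $\delta\le\delta_1$,
\[
 |\phi^*\bA v|\le C\|v\|_1\|\phi\|_1,\qquad
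 \re v^*\bA v\ge c_1\|v\|_1^2-C\|v\|_0^2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:mz}, the last term of \eqref{eq:form} is at most
$C\|v\|_1\|\phi\|_0$ in modulus. It remains to treat the sum over segments. Fix a
segment of length $h$ and degree $N$, pull it back to $[-1,1]$, and drop the hats.
Write $a$ for the coefficient on it, so that $\|a'\|_{L^\infty}\le Ch$. The
lengths $h$ are bounded in terms of $\mathcal T_0$. By scaling and summation, it is
enough to prove
\begin{equation}\label{eq:local}
 |\B(v,a\phi)|\le C\|v'\|\big(\|\phi'\|+h\|\phi\|_Q\big),\qquad
 \re\B(v,av)\ge c_2\|v'\|^2-Ch^2\|v\|_Q^2
\end{equation}
with a fixed $c_2>0$. Since $\B(v,a\phi)=\B(v,I(a\phi))$, the first bound follows
from Theorem~\ref{thm:energy}, \eqref{eq:mult} and \eqref{eq:sup}.

Let $a_0>0$ be a lower bound for all the $a_i$. On each coarse box and for each
$i$, fix a real polynomial $\alpha$ with $\alpha\ge\sqrt{a_0/2}$ and
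$|a_i-\alpha^2|\le a_0/5000$. On the segment it becomes
$\alpha=\sum_m\alpha_mx^m$, of bounded degree, with $|\alpha_m|\le Ch^m$. Put
$w=I(\alpha v)$, $Y=\|v'\|$ and $Z=|v|_\infty$. Then
\begin{equation}\label{eq:three}
 \B(v,av)=\B(w,w)+\B\big(v,(a-\alpha^2)v\big)
 -\big\{\B(I(\alpha v),w)-\B(v,I(\alpha w))\big\}.
\end{equation}

As $v=I(w/\alpha)$, the estimate \eqref{eq:mult} gives
$Y^2\le20\|w'\|^2/a_0+Ch^2Z^2$. By Theorem~\ref{thm:energy},
\[
 \re\B(w,w)\ge\frac{a_0}{240}Y^2-Ch^2Z^2 .
\]
The same two results bound the second term of \eqref{eq:three} by
$a_0Y^2/480+ChYZ$.

For the third term let $\mathcal Xv=I(xv)$. The expression in braces telescopes to
\[
 \sum_{m\ge1}\alpha_m\sum_{k=0}^{m-1}
 \big\{\B(\mathcal X^{k+1}v,\mathcal X^{m-1-k}w)-\B(\mathcal X^kv,\mathcal X^{m-k}w)\big\},
\]
and each inner difference is of the form \eqref{eq:comm}. For $m=1$ we use
$|\alpha_1|\le Ch$, $|w|_\infty\le CZ$ and $\|w'\|\le C(Y+hZ)$. For $m\ge2$ we use
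$|\alpha_m|\le Ch^2$. By \eqref{eq:mult}, all the arguments then have nodal values
at most $CZ$ and derivatives of norm at most $C(Y+Z)$. Altogether,
\[
 \re\B(v,av)\ge\frac{a_0}{480}Y^2-C\big(hYZ+h^2Z^2+hN^{-1/2}Y^2\big).
\]
Finally, $hN^{-1/2}\le C\delta^{1/2}$, and \eqref{eq:sup} gives
\[
 h^2Z^2\le C\big(h^2\|v\|_Q^2+h^2\|v\|_QY+\delta Y^2\big).
\]
Apply Young's inequality first to $hYZ$ and then to $h^2\|v\|_QY$. For small
$\delta_1$ this yields the second bound in \eqref{eq:local}.
\end{proof}

\subsection{Compactness and consistency}

Divide each coarse box into $n^d$ congruent boxes. Let $\Pi_n$ be the orthogonal
projection in $L^2(\Omega)$ onto the functions constant on each of them.

\begin{lem}\label{lem:compact}
Every grid function satisfies
\begin{equation}\label{eq:proj}
 \|Pv-\Pi_nPv\|_{L^2(\Omega)}\le C(n^{-1}+\delta)\|v\|_1,
\end{equation}
with $C$ independent of $n$. If $\|\phi_k\|_1\le1$ on a sequence of grids with
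$\delta\to0$, then a subsequence of $P\phi_k$ converges in $L^2(\Omega)$ to some
$\phi\in V$ with $\|\phi\|_V\le C$.
\end{lem}

\begin{proof}
On each element, let $R_iv$ be obtained by using $R$ in the $i$th variable and $P$
in the others. This function is continuous in $x_i$ across the interior faces
normal to the $i$th axis. It vanishes on the Dirichlet faces normal to that axis.
By \eqref{eq:R},
\[
 \|\partial_iR_iv\|_{L^2(\Omega)}\le C\|v\|_1,\qquad
 \|R_iv-Pv\|_{L^2(\Omega)}\le C\delta\|v\|_1 .
\]
By the one-dimensional Poincar\'e inequality, averaging in $x_i$ over the $n$
subintervals of a coarse box changes $Pv$ by at most $C(n^{-1}+\delta)\|v\|_1$. The
projection $\Pi_n$ is the product of these $d$ commuting averages, which proves
\eqref{eq:proj}.

Since $\Pi_n$ has finite rank, \eqref{eq:proj} shows that the sequence $P\phi_k$
is precompact. Along a convergent subsequence, $R_i\phi_k$ has the same limit
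$\phi$ for every $i$, and $\partial_iR_i\phi_k\rightharpoonup\partial_i\phi$ on each
coarse box. The trace on a face normal to the $i$th axis is continuous in the norm
$\|g\|_{L^2}+\|\partial_ig\|_{L^2}$. So the matching and Dirichlet conditions pass to
the limit, and $\phi\in V$ with $\|\phi\|_V\le C$.
\end{proof}

Each cell lies within $C\delta$ of its node. Hence, along the subsequence in
Lemma~\ref{lem:compact}, every $g$ that is continuous on each closed coarse box
satisfies
\begin{equation}\label{eq:limit}
 (g,\phi_k)_h=\int_\Omega Pg\,\overline{P\phi_k}\ \longrightarrow\ \int_\Omega g\bar\phi .
\end{equation}

\begin{lem}\label{lem:consistent}
Let $z$ be $C^2$ on each closed element and satisfy the interface and boundary
conditions of Section~\ref{sec:setup}. Then its nodal values satisfy
\[
 |\phi^*\bA z-(\mathcal Lz,\phi)_h|\le C\,E_h(z)\|\phi\|_1 .
\]
\end{lem}

\begin{proof}
In \eqref{eq:form}, replace each interpolant $z_\ell$ by the restriction of $z$ to
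$\ell$. The endpoint terms cancel, and the result is $(\mathcal Lz,\phi)_h$. In
reference variables, the difference to be estimated is therefore
\[
 \sum_\ell m_\ell\Big\{\frac2{h_\ell}\B(Iz-z,a_i\phi)+Q\big(r_i(Iz-z)'\bar\phi\big)\Big\}.
\]
On each segment we may replace $z$ by $e=z-p$ for any $p\in\PP_{N_\ell}$. Choose
$p''$ to be a best uniform approximation to $z''$, and choose the affine part of
$p$ so that $e(\pm1)=0$. Then $\|e\|_{C^2[-1,1]}\le Ch_\ell^2E_h(z)$, and
$\|(Ie)'\|\le\sqrt5\,|e|_{\rm fd}\le\sqrt5\|e'\|$. We estimate the terms with $Ie$
by Theorem~\ref{thm:energy} and Lemma~\ref{lem:1d}, and those with $e$ directly.
The expression in braces is at most
\[
 Ch_\ell E_h(z)\big(\|\phi'\|+|\phi|_\infty\big)
 \le Ch_\ell E_h(z)\big(\|\phi'\|+\|\phi\|_Q\big).
\]
Since $\sum_\ell m_\ell h_\ell=d|\Omega|$, the Cauchy--Schwarz inequality finishes
the proof.
\end{proof}

Let $V_*$ be the set of $z\in V$ that are smooth on each closed coarse box and have
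zero normal derivative on every coarse face. For such $z$,
Lemma~\ref{lem:consistent} applies on every refinement, and $E_h(z)=O(\delta)$.
Moreover, $\mathfrak a(z,\phi)=\int_\Omega(\mathcal Lz)\bar\phi$ for all $\phi\in V$.

\begin{lem}\label{lem:dense}
The set $V_*$ is dense in $V$.
\end{lem}

\begin{proof}
Bounded functions are dense, by truncation. The $(d-2)$-dimensional skeleton of
$\mathcal T_0$ has zero $H^1$-capacity, so functions vanishing near it are dense.
A partition of unity splits such a function into pieces that each meet at most
one face. Mollify each piece with a radial kernel, after even reflection at a
Neumann face or odd reflection at a Dirichlet face. This shows that the functions
$z\in V$ that are smooth on each closed box are dense.

Now replace $z$ by $z(\Phi_1(x_1),\dots,\Phi_d(x_d))$. Here each $\Phi_i$ is smooth
and nondecreasing, fixes the coarse breakpoints, and is constant near each of
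them. The new function is in $V_*$. It tends to $z$ in $V$ when $\Phi_i'\to1$
boundedly and almost everywhere.
\end{proof}

\subsection{Detailed proofs}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The norms $\|\cdot\|_{\bM}$ and $\|\cdot\|_1$ are uniformly equivalent by
Theorem~\ref{thm:fd}. So Lemma~\ref{lem:garding} bounds $\|\bT\|_2$.

Suppose that no $\delta_0$ gives a uniform lower bound for the smallest singular
value of $\bT$. Since $\bT$ is square, there are then grids with $\delta\to0$ and
grid functions $\phi_k$ such that
\[
 \|\phi_k\|_1=1,\qquad \sup_{\|v\|_1=1}|\phi_k^*\bA v|\to0 .
\]
Pass to a subsequence with $P\phi_k\to\phi\in V$. The nodal values of any fixed
$z\in V_*$ are bounded in $\|\cdot\|_1$, by Theorem~\ref{thm:fd}. So
Lemma~\ref{lem:consistent} and \eqref{eq:limit} give
\[
 \mathfrak a(z,\phi)=\lim(\mathcal Lz,\phi_k)_h=\lim\phi_k^*\bA z=0 .
\]
By Lemma~\ref{lem:dense}, $\phi$ solves the homogeneous adjoint problem. Hence
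$\phi=0$ and $\|\phi_k\|_0\to0$. Lemma~\ref{lem:garding} now gives
$c_1\le\re\phi_k^*\bA\phi_k+C\|\phi_k\|_0^2\to0$, a contradiction. This bounds
$\|\bT^{-1}\|_2$.

We turn to GMRES. Insert \eqref{eq:proj} into Lemma~\ref{lem:garding}, fix $n$
large, and decrease $\delta_0$ if necessary. Then
\[
 \re v^*\bA v+C\|\Pi_nPv\|_{L^2(\Omega)}^2\ge\tfrac12c_1\|v\|_1^2 .
\]
So there is a matrix $\mathbf G$, of uniformly bounded norm and of rank at most
$m=\operatorname{rank}\Pi_n$, such that the Hermitian part of $\bT+\mathbf G$ is
uniformly positive definite. We can therefore fix $\tau>0$ and $q_0<1$ such that
$\mathbf E_0=\bI-\tau(\bT+\mathbf G)$ has norm at most $q_0$. Put
$\mathbf E=\bI-\tau\bT$ and fix $q\in(q_0,1)$.

We use a perturbation determinant, in the manner of Nevanlinna
\cite{Nevanlinna}. For $|\zeta|\le1/q$ define
\[
 \mathbf K(\zeta)=\zeta\tau(\bI-\zeta\mathbf E_0)^{-1}\mathbf G,\qquad
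 \Psi(\zeta)=\det(\bI-\mathbf K(\zeta))=\sum_{j\ge0}\Psi_j\zeta^j .
\]
The matrix $\mathbf K$ is uniformly bounded and has rank at most $m$, so at most
$m$ singular values of $\bI-\mathbf K$ exceed $1$. Its determinant and adjugate are
thus bounded by $(1+\|\mathbf K\|_2)^m$. For small $\zeta$,
\[
 \Psi(\zeta)(\bI-\zeta\mathbf E)^{-1}
 =\operatorname{adj}(\bI-\mathbf K(\zeta))\,(\bI-\zeta\mathbf E_0)^{-1},
\]
and the right side is analytic and uniformly bounded for $|\zeta|\le1/q$. Its $k$th
Taylor coefficient is $p_k(\mathbf E)$, where $p_k(y)=\sum_{j\le k}\Psi_jy^{k-j}$.
Cauchy's estimates give
\[
 \|p_k(\mathbf E)\|_2\le Cq^k,\qquad |p_k(1)-\Psi(1)|\le Cq^k .
\]
Also $1/\Psi(1)=\det(\bI+\bT^{-1}\mathbf G)$ is uniformly bounded. So $|p_k(1)|$ is
uniformly bounded below for $k\ge k_0$, with $k_0$ independent of the grid. The
residual polynomial $p_k(1-\tau y)/p_k(1)$ then shows that $\varrho_k\le Cq^k$. For
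$k<k_0$ we use $\varrho_k\le1$ and enlarge $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
The scheme reads $\phi^*\bA u_h=(f,\phi)_h$ for all $\phi$. In case (i), $u$
satisfies the equation and the interface and boundary conditions pointwise.
Lemma~\ref{lem:consistent} gives $|\phi^*\bA(u-u_h)|\le CE_h(u)\|\phi\|_1$, and the
bound on $\bT^{-1}$ proves the claim.

For (ii), take any sequence of grids with $\delta\to0$ and any $z\in V_*$. By
Theorem~\ref{thm:general} and Lemma~\ref{lem:consistent}, there are $\phi_k$ with
$\|\phi_k\|_1=1$ and
\[
 \|u_h-z\|_1\le C|(f-\mathcal Lz,\phi_k)_h|+o(1).
\]
Choose a subsequence that realises the upper limit of the left side and for which
$P\phi_k\to\phi\in V$. By \eqref{eq:limit},
\[
 \limsup\|u_h-z\|_1\le C|\mathfrak a(u-z,\phi)|\le C\|u-z\|_V .
\]
Since $Pz\to z$ in $L^2(\Omega)$, we obtain
$\limsup\|Pu_h-u\|_{L^2(\Omega)}\le C\|u-z\|_V$. The right side can be made
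arbitrarily small by Lemma~\ref{lem:dense}.
\end{proof}

\end{document}
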